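# When to Preempt Again? Back-Off Is Age-Optimal Under Unimodal Hazard Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimum average age of information in a slotted generate-at-will system with one preemptive server. Sampling and preemption are free, and the service times are i.i.d. copies of a random variable $Y$ with $\mathbb P(Y=1)>0$. We prove that if the hazard rate of $Y$ is unimodal, then an optimal policy backs off: between two deliveries, each packet is allowed at least as much service as the previous one. The timeouts reach the classical optimal restart threshold after finitely many preemptions whenever that threshold is finite. If $Y$ is unbounded with finite mean and its unimodal hazard rate has a limit $q_\infty>1/\mathbb E[Y]$, the back-off is exponential, with limiting ratio exactly $q_\infty\mathbb E[Y]$. Conversely, every finite nondecreasing sequence begins the optimal timeout sequence, from some age, of a distribution with increasing hazard rate. Back-off can fail for a hazard rate with two peaks. A threshold structure in the age of the monitor can fail even for increasing hazard rates, where any finite pattern of preempt and continue decisions can be the only optimal one.

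## I. Introduction

A sampler sends time-stamped packets to a monitor through a server with random service times. In any slot, it may discard the packet in service and replace it with a fresh one. Doing so gives up the service already invested, but the next delivery then carries newer information. We measure performance by the average age of information at the monitor [1]. A policy must choose how long to wait for the first packet after a delivery, how long to wait for the second if the first is preempted, and so on. We ask what this sequence of timeouts looks like under an optimal policy.

Without preemption, an optimal sampler is described by a single waiting threshold [2]. With preemption, one fixed timeout minimizes the expected time to a completion [3], and a fixed timeout also minimizes the average peak age [4]. For the average age, [5] optimizes over policies with a fixed timeout.

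Banerjee and Ulukus [6] pose the problem over all causal policies in discrete time. They propose a double-threshold policy, whose timeouts are $1,\dots,1,\tau,\tau,\dots$. They show that it is optimal when the hazard rate in the first slot dominates those from the third slot on. They also obtain its optimality, and a threshold structure in the age of the monitor, for a truncated problem under assumptions on the iterates of value iteration. In continuous time and with action costs, [7], [8] reduce the problem to a one-dimensional optimality equation. These works prove that a constant timeout is optimal for exponential service, and find age-dependent timeouts numerically for other distributions. Reference [9] evaluates multi-threshold policies under random arrivals. None of these works determines the shape of the optimal policy for general gamma, Weibull or log-normal service times.

In this paper, we determine this shape in the model of [6] for every unimodal hazard rate, a class that includes the slotted versions of all these distributions. We do not truncate the age, and we make no assumption on the value function. First, we show that no optimal timeout exceeds the restart threshold of [3] (Theorem 1). Then, we prove our main result, that optimal timeouts are nondecreasing between two deliveries (Theorem 2). Next, we find when they saturate and when they grow exponentially, together with the exact growth ratio (Theorem 3). Finally, we show that every finite nondecreasing sequence occurs (Theorem 4), that an increasing hazard rate gives no threshold structure in the age of the monitor (Theorem 5), and that a second peak in the hazard rate can destroy back-off (Theorem 6). We do not treat continuous time or action costs.

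## II. System Model and Problem Formulation

Time is slotted. The service times are i.i.d. copies of $Y\in\{1,2,\dots\}$. They are unknown in advance, and deliveries are observed immediately. Let $L\le\infty$ be the supremum of the support of $Y$, and write

$$p_j=\mathbb P(Y=j),\qquad S_j=\mathbb P(Y>j),\qquad F_j=1-S_j,\qquad q_j=p_j/S_{j-1}.$$

As in [6], we assume throughout that $p_1>0$. We allow $\mathbb E[Y]=\infty$.

We call the hazard rate $(q_j)$ *unimodal* if it is first nondecreasing and then nonincreasing. Either part may be empty. If $X$ has a unimodal hazard function $r$, then $Y=\lceil X/\delta\rceil$ has $q_j=1-\exp(-\int_{(j-1)\delta}^{j\delta}r)$, which is again unimodal. This covers slotted exponential, gamma, Weibull, log-normal, log-logistic, inverse Gaussian and Lomax service times.

*State:* The state is $s=(v_1,v_2)$, where $v_1\ge1$ is the age of the monitor and $v_2\in\{1,\dots,v_1\}$ is the age of the packet in service. We write $(v_1,\infty)$ when the server is empty.

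*Actions and transitions:*

- Action 0 discards any packet in service and idles. It leads to $(v_1+1,\infty)$.
- Action 1 discards any packet in service and starts a fresh one. It leads to $(1,\infty)$ with probability $q_1$, and to $(v_1+1,1)$ otherwise.
- Action 2 continues the current packet. It leads to $(v_2+1,\infty)$ with probability $q_{v_2+1}$, and to $(v_1+1,v_2+1)$ otherwise.

*Cost:* Over all causal, possibly randomized, policies $\pi$, we seek

$$\lambda^*=\inf_\pi\ \limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E_\pi[v_1(t)].\tag{1}$$

A packet has *timeout* $\tau$ if it is preempted when it has not been delivered after $\tau$ slots. Timeouts range over $1\le\tau\le L$. When $L=\infty$, this includes $\tau=\infty$, and quantities indexed by $\infty$ are limits. Define

$$m_\tau=\sum_{j=0}^{\tau-1}S_j,\qquad \ell_\tau=\frac{m_\tau}{F_\tau},\qquad \mu_\tau=\mathbb E[Y\mid Y\le\tau],\qquad \Gamma_\tau=\frac1{F_\tau}\sum_{j=0}^{\tau-1}jS_j .\tag{2}$$

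Here $\ell_\tau$ is the mean time to a delivery when every packet has timeout $\tau$. Let $\ell=\min_\tau\ell_\tau$, and let $\tau^*\le\infty$ be the smallest minimizer. This is the optimal restart threshold of [3].

Put $d_\tau=m_\tau-\ell F_\tau\ge0$. Then $d_\tau>0$ for $1\le\tau<\tau^*$, $d_{\tau^*}=0$, and

$$d_{\tau+1}-d_\tau=S_\tau(1-\ell q_{\tau+1}).\tag{3}$$

Since $m_\tau=\mathbb E[\min(Y,\tau)]$, we also have

$$\tau S_\tau/F_\tau=\ell_\tau-\mu_\tau .\tag{4}$$

For $\tau<\tau^*$, we have $\sum_{\tau\le j<\tau^*}S_j=m_{\tau^*}-m_\tau\le\ell(F_{\tau^*}-F_\tau)\le\ell S_\tau$. Summing over $1\le\tau<\tau^*$ gives $\sum_{j<\tau^*}jS_j\le\ell m_{\tau^*}$. Together with (4), this yields

$$\Gamma_{\tau^*}\le\ell^2,\qquad \mu_{\tau^*}\le\ell .\tag{5}$$

## III. Optimal Preemption Policy

We begin with the optimality equation. The proof is the vanishing discount argument of [10], and the concavity statement is the analogue of [6, Thm. 3].

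**Lemma 1.** *There is a function $H$ with $H(1,\infty)=0$ and $0\le H(s)\le v_1/p_1^2$ such that*

$$\lambda^*+H(s)=v_1+\min_u\sum_{s'}P_u(s,s')H(s'),\tag{6}$$

*where $P_u$ is the transition kernel of action $u$. The function $h(a)=H(a,\infty)$ is nondecreasing and concave. A stationary policy that attains the minimum in (6) in every state has average age $\lambda^*$. Conversely, a stationary policy with average age $\lambda^*$ almost surely enters a positive recurrent class, and it attains the minimum throughout that class.*

**Proof:** Let $V_\alpha$ be the optimal $\alpha$-discounted cost. A policy, viewed as a function of past actions and deliveries, can be used from every state $(a,\infty)$. Its cost is affine and nondecreasing in $a$. Hence $V_\alpha(a,\infty)$ is concave and nondecreasing.

A system started at $(1,\infty)$ can imitate one started at $s$, by idling while it simulates the service of the initial packet. Its age is never larger, so $V_\alpha(s)\ge V_\alpha(1,\infty)$. Using action 1 until the first delivery gives

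$$V_\alpha(s)-V_\alpha(1,\infty)\le\sum_{t\ge0}(1-p_1)^t(v_1+t)\le v_1/p_1^2 .$$

Using it forever gives $(1-\alpha)V_\alpha(1,\infty)\le1/p_1$. Take a sequence $\alpha\uparrow1$ along which $V_\alpha(s)-V_\alpha(1,\infty)\to H(s)$ for all $s$, and $(1-\alpha)V_\alpha(1,\infty)\to\lambda$. Each action has at most two successor states, so the discounted Bellman equation converges to (6) with $\lambda$ in place of $\lambda^*$.

For every policy, this equation gives

$$\sum_{t=1}^T\mathbb E[v_1(t)]\ge T\lambda+H(s(1))-\mathbb E[H(s(T+1))],$$

with equality for a minimizing policy. A finite average age implies $\liminf_T\mathbb E[v_1(T+1)]/T=0$. Thus no policy has average age below $\lambda$. Since $H\ge0$, a minimizing policy achieves $\lambda$, and so $\lambda=\lambda^*$.

For the converse, only finitely many states have $v_1$ below a given bound. A stationary policy with finite average age therefore almost surely enters a positive recurrent class with finite mean age. Integrate (6) against the invariant distribution of such a class. Its mean age is at least $\lambda^*$, with equality only if every action used in the class attains the minimum. ∎

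The criterion (1) does not constrain a policy in transient states. From now on, an *optimal policy* is a stationary deterministic policy that attains the minimum in (6) in every state. By Lemma 1, this is no restriction on the states that are visited infinitely often.

Actions 0 and 1 have the same effect whether or not the server is busy, so $H(v_1,v_2)\le h(v_1)$. Therefore $q_1h(1)+(1-q_1)H(v_1+1,1)\le(1-q_1)h(v_1+1)$, and action 1 is at least as good as action 0. It is strictly better because $h$ is strictly increasing, as we show below.

Now follow (6) along the states $(a+j,j)$ of a packet started at age $a$. As in [7], this gives the one-dimensional equation

$$h(a)=\min_\tau Q(a,\tau),\qquad Q(a,\tau)=\sum_{j=0}^{\tau-1}S_j(a+j-\lambda^*)+\sum_{y=1}^{\tau}p_yh(y)+S_\tau h(a+\tau).\tag{7}$$

The case $\tau=\infty$ causes no difficulty. If $\mathbb E[Y]<\infty$, the remainder $S_nH(a+n,n)$ tends to zero. Otherwise the first sum diverges, and never preempting cannot attain the minimum.

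We call a minimizer in (7) an *optimal timeout at age $a$*. Every optimal policy uses optimal timeouts. An *optimal timeout sequence* from age $a_1$ is a sequence in which $\tau_k$ is optimal at age $a_k$ and $a_{k+1}=a_k+\tau_k$. It lists the timeouts of successive packets for as long as none is delivered.

In the next theorem, we remove the linear part of $h$ and relate the optimal timeouts to $\tau^*$. No assumption on the hazard rate is needed.

**Theorem 1.** *Let $\beta=\lambda^*-\ell$. There is a convex nonincreasing function $w$ on $\{1,2,\dots\}$ with limit $0$ such that, with*

$$b_\tau=\sum_{j=0}^{\tau-1}S_j(\beta-j)+\sum_{y=1}^\tau p_yw(y),\qquad c_\tau(a)=b_\tau-ad_\tau,\tag{8}$$

*we have*

$$w(a)=\max_\tau U(a,\tau),\qquad U(a,\tau)=c_\tau(a)+S_\tau w(a+\tau).\tag{9}$$

*The optimal timeouts at age $a$ are the maximizers in (9). Moreover:*

1. *Optimal timeouts are finite, are at most $\tau^*$, and tend to $\tau^*$ as $a\to\infty$.*
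2. *We have $b_{\tau^*}=0$, $0\le\beta\le\ell$, and $b_\tau\le\ell^2$ for $\tau\le\tau^*$.*
3. *Suppose $\tau^*<\infty$, and let $A=\max_{\tau<\tau^*}b_\tau/d_\tau$, with $A=0$ if $\tau^*=1$. For $a>A$, we have $w(a)=0$ and $\tau^*$ is the only optimal timeout. For $a<A$, the timeout $\tau^*$ is not optimal.*

**Proof:** If $\tau$ is optimal at $a\ge\lambda^*$, then $h(a)\ge(a-\lambda^*)m_\tau+S_\tau h(a)$, so $h(a)\ge(a-\lambda^*)\ell$. The increments of $h$ are bounded by concavity. Hence $h(a)\le Q(a,\tau^*)$ and (5) give $F_{\tau^*}h(a)\le m_{\tau^*}a+O(1)$.

Thus $h(a)-\ell a$ is concave and bounded, so it is nondecreasing with a finite limit $\kappa$. In particular, $h$ is strictly increasing. Set $w(a)=\ell a+\kappa-h(a)$. Substitution in (7) gives $Q(a,\tau)=\ell a+\kappa-U(a,\tau)$, which proves (9). Note that

$$c_\tau(a)=w(a)-S_\tau w(a+\tau)\ge0\quad\text{whenever $\tau$ is optimal at $a$.}\tag{10}$$

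Since $w(a)\ge U(a,\tau^*)\ge b_{\tau^*}$ for all $a$, we have $b_{\tau^*}\le0$. Suppose $\tau^*<L$. Using $F_{\tau^*}=m_{\tau^*}/\ell$, we get

$$0\ge b_{\tau^*}\ge\big(\beta-\tau^*+1+w(\tau^*)/\ell\big)m_{\tau^*}.$$

For finite $\tau>\tau^*$, the inequality $d_\tau\ge0$ gives $F_\tau-F_{\tau^*}\le(m_\tau-m_{\tau^*})/\ell$. Hence

$$U(a,\tau)-U(a,\tau^*)\le b_\tau-b_{\tau^*}\le\big(\beta-\tau^*+w(\tau^*)/\ell\big)(m_\tau-m_{\tau^*})\le-S_{\tau^*}.$$

So no timeout above $\tau^*$ is optimal, including $\tau=\infty$. Each fixed $\tau<\tau^*$ violates (10) for large $a$, so the optimal timeouts tend to $\tau^*$. They satisfy $b_\tau\ge0$ by (10), and therefore $b_{\tau^*}=0$.

If $\tau^*=\infty$, then $d_\tau\le\ell S_\tau$, and $b_\tau=b_\tau-b_\infty\ge S_\tau(\tau-\beta-w(1))$ for $\tau\ge\beta$. Thus $U(a,\tau)>0=U(a,\infty)$ for large finite $\tau$. This completes part 1.

For $\tau$ optimal at age 1, we have $w(1)=U(1,\tau)\le\beta m_\tau+w(1)$, so $\beta\ge0$. From $b_{\tau^*}=0$ and (5), we get $\beta\ell\le\Gamma_{\tau^*}\le\ell^2$ and $b_\tau=b_\tau-b_{\tau^*}\le\sum_{j<\tau^*}jS_j\le\ell^2$. This proves part 2.

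If $a>A$, then (10) excludes every $\tau<\tau^*$. Hence $w(a)=U(a,\tau^*)\le S_1w(a)$, which gives $w(a)=0$. If $a<A$, then $w(a)>0$ and $U(a,\tau^*)\le S_1w(a)<w(a)$. ∎

Our main theorem uses only the following condition, which can be checked directly from the distribution:

$$\min\{q_j,1/\ell\}\ \text{ is nondecreasing on }1\le j\le\tau^*.\tag{11}$$

**Lemma 2.** *Every unimodal hazard rate satisfies (11).*

**Proof:** Otherwise $q_j<q_{j-1}$ and $q_j<1/\ell$ for some $2\le j\le\tau^*$. By unimodality, $q_i<1/\ell$ for all $i\ge j$. Then (3) gives $d_{\tau^*}>d_{j-1}\ge0$, a contradiction. ∎

Next, we prove that optimal policies back off. This cannot be deduced from monotonicity of the optimal timeout in $a$, which is false by Theorem 5. Instead, we interchange two consecutive timeouts, as in classical sequencing arguments [11]. The gain from the interchange has no fixed sign. We therefore estimate it in two ways and combine the estimates.

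**Theorem 2.** *Suppose that the hazard rate is unimodal, or more generally that (11) holds. Then every optimal timeout sequence, from every age, satisfies*

$$\tau_1\le\tau_2\le\tau_3\le\cdots\le\tau^* .$$

**Proof:** Suppose that $\tau$ is optimal at $a$, that $\sigma$ is optimal at $a'=a+\tau$, and that $\sigma<\tau$. By Theorem 1, $\tau$ is finite and $\tau\le\tau^*$. We derive a contradiction in two cases.

*Case 1: $q_{\sigma+1}\ge1/\ell$.* By (11) and (3), $d_\sigma\ge d_\tau$. For any ages $a<a'$, convexity of $w$ then gives

$$\big[U(a',\tau)-U(a',\sigma)\big]-\big[U(a,\tau)-U(a,\sigma)\big]\ge(S_\sigma-S_\tau)\big[w(a+\sigma)-w(a'+\sigma)\big].\tag{12}$$

For our $a$ and $a'$, the left side is at most zero. The right side is positive, because $S_\sigma>S_\tau$ and

$$w(a+\sigma)\ge w(a'-1)\ge U(a'-1,\sigma)\ge U(a',\sigma)+d_\sigma>w(a')\ge w(a'+\sigma).$$

*Case 2: $q_{\sigma+1}<1/\ell$.* Now (11) implies

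$$q_i\le q_j\qquad\text{whenever } i\le\sigma \text{ and } i<j\le\tau.\tag{13}$$

In particular, $p_{\sigma+1}>0$. Write $W_j=\mathbb E[w(Y)\mid Y\le j]$, and set

$$x=\ell_\sigma-\ell>0,\qquad \Delta=\ell_\sigma-\ell_\tau,\qquad M=\mu_\tau-\mu_\sigma>0,\qquad \theta=\frac{W_\sigma-W_\tau}{M}\ge0 .$$

The orders $(\tau,\sigma)$ and $(\sigma,\tau)$ both reach age $a+\sigma+\tau$ without a delivery with probability $S_\sigma S_\tau$. The first order is optimal, so

$$g:=\frac{[c_\sigma(a)+S_\sigma c_\tau(a+\sigma)]-[c_\tau(a)+S_\tau c_\sigma(a+\tau)]}{F_\sigma F_\tau}\le0 .$$

By (4),

$$g=\frac{c_\sigma(a)}{F_\sigma}-\frac{c_\tau(a)}{F_\tau}+(\ell_\tau-\mu_\tau)x-(\ell_\sigma-\mu_\sigma)(x-\Delta).\tag{14}$$

We show in four steps that $g>0$.

*Step 1: the effect of the interchange on the delivery time.* For $0\le t<\sigma+\tau$, let $D(t)$ be the probability of no delivery in the first $t$ slots under $(\sigma,\tau)$, minus the same probability under $(\tau,\sigma)$. Direct summation gives

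$$\sum_tD(t)=F_\sigma F_\tau\Delta,\qquad \sum_ttD(t)=F_\sigma F_\tau Z,\qquad Z:=\Gamma_\sigma-\Gamma_\tau+\mu_\tau\ell_\sigma-\mu_\sigma\ell_\tau .$$

For $t\le\sigma$, we have $D(t)=0$. For $\sigma<t<\tau$, we have $D(t)=S_\sigma S_{t-\sigma}-S_t\ge0$ by (13). For $0\le r<\sigma$,

$$D(\tau+r)=S_re_r,\qquad e_r=S_\sigma\frac{S_{r+\tau-\sigma}}{S_r}-S_\tau .$$

By (13), $e_0\ge e_1\ge\cdots\ge e_\sigma=0$. Thus $D\ge0$.

Let $\bar r=\Gamma_\sigma/\ell_\sigma$, so that $\sum_{r<\sigma}(r-\bar r)S_r=0$. Since $e_r$ is nonincreasing, $\sum_{r<\sigma}(r-\bar r)S_re_r\le0$. Hence $\sum_t(t-\tau-\bar r)D(t)\le0$, and we obtain

$$\Delta\ge0,\qquad Z\le(\tau+\Gamma_\sigma/\ell_\sigma)\Delta .\tag{15}$$

*Step 2: two estimates of $g$.* By (8),

$$c_j(a)/F_j=\beta\ell_j-\Gamma_j+W_j-a(\ell_j-\ell).\tag{16}$$

Substituting (16) into (14) gives the identity

$$g=(\lambda^*-a)\Delta+(\ell+\theta)M-Z .\tag{17}$$

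If instead we write $c_j(a)=c_j(a')+\tau d_j$ in (14), we get

$$g=\frac{c_\sigma(a')}{F_\sigma}-\frac{c_\tau(a')}{F_\tau}+(\tau+\ell-\mu_\sigma)\Delta-Mx .$$

For $j\in\{\sigma,\tau\}$, equations (9) and (4) give

$$\frac{c_j(a')}{F_j}\le w(a')+(\ell_j-\mu_j)\,\frac{w(a')-w(a'+j)}{j},$$

with equality for $j=\sigma$. Both factors in the last term are nonnegative. Each is at least as large for $j=\sigma$ as for $j=\tau$: the first because $\Delta+M>0$, and the second by convexity. Therefore

$$g\ge(\tau+\ell-\mu_\sigma)\Delta-Mx .\tag{18}$$

*Step 3: an upper bound on the age.* The convex function $k(y)=w(y)+\theta y$ has the same conditional mean, say $\bar k$, given $Y\le\sigma$ and given $Y\le\tau$. So it also has mean $\bar k$ given $\sigma<Y\le\tau$. Hence there are $y_1\le\sigma<y_2\le\tau$ with $k(y_1)\le\bar k\le k(y_2)$. By convexity, $k(y)\ge\bar k$ for all $y>\tau$.

It follows that $W_{\tau^*}+\theta\mu_{\tau^*}\ge\bar k\ge W_\sigma$. By (5), $W_\sigma-W_{\tau^*}\le\theta\ell$. Also, $b_{\tau^*}=0$ means that $\beta\ell=\Gamma_{\tau^*}-W_{\tau^*}$. Now $c_\sigma(a')\ge0$ by (10), so (16) and (5) give

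$$(a+\tau-\beta)x\le\beta\ell-\Gamma_\sigma+W_\sigma\le\ell(\ell+\theta)-\Gamma_\sigma .\tag{19}$$

*Step 4: combination.* If $\Delta=0$, then (15) and (17) give $g\ge(\ell+\theta)M>0$. If $\Delta>0$, multiply (17) by $x$ and (18) by $\ell+\theta$, and add. The terms in $M$ cancel. Using (15) with $x\le\ell_\sigma$, and then (19) with $\lambda^*=\ell+\beta$, we find

$$\begin{aligned}(x+\ell+\theta)\,g&\ge\Delta\big[(\lambda^*-a-\tau)x-\Gamma_\sigma+(\ell+\theta)(\tau+\ell-\mu_\sigma)\big]\\&\ge\Delta\big[\ell x+(\ell+\theta)(\tau-\mu_\sigma)\big]>0 .\end{aligned}$$

This contradicts $g\le0$. ∎

Case 1 also identifies packet ages for which the threshold structure of [6] holds without any assumption on the value function.

**Corollary 1.** *Assume (11), and let $j<\tau^*$ satisfy $q_{j+1}\ge1/\ell$. If continuing attains the minimum in (6) at a state $(v_1,j)$ with $v_1>j$, then it does so at $(v_1',j)$ for all $v_1'>v_1$.*

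**Proof:** Following (6) from $(a+j,j)$ shows that continuing attains the minimum there exactly when $\max_{j<\tau\le\tau^*}[U(a,\tau)-U(a,j)]\ge0$. By (12) with $\sigma=j$, each difference is nondecreasing in $a$. ∎

Next, we find how fast the timeouts grow. For unbounded $Y$ with a unimodal hazard rate, the limit $q_\infty=\lim_jq_j$ exists. If also $\mathbb E[Y]<\infty$, we set $\rho=q_\infty\mathbb E[Y]$.

**Theorem 3.** *Suppose that the hazard rate is unimodal. Let $\tau(a)$ be any optimal timeout at age $a$, and let $(\tau_k)$ be any optimal timeout sequence.*

1. *If $Y$ is bounded, or $\mathbb E[Y]=\infty$, or $\rho<1$, then $\tau^*<\infty$ and $\tau_k=\tau^*$ for all large $k$.*
2. *If $\rho=1$, then $\tau(a)/a\to0$.*
3. *If $\rho>1$, then $\tau^*=\infty$, $\tau(a)/a\to\rho-1$, and*
$$\lim_{k\to\infty}\frac{\tau_{k+1}}{\tau_k}=q_\infty\,\mathbb E[Y].$$

**Proof:** If $\tau^*=\infty$, then $Y$ is unbounded, $\ell=\mathbb E[Y]<\infty$, and $0<d_\tau\to0$. By (3), $q_j>1/\ell$ infinitely often, so $\rho\ge1$. Together with Theorem 1, this proves part 1.

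Next, suppose that $Y$ is unbounded with finite mean and that $\tau^*<\infty$. If $\tau^*\ge2$, then (3) gives $q_{\tau^*}>1/\ell\ge q_{\tau^*+1}$. If $\tau^*=1$, then $q_1=1/\ell$, and $d_\tau\ge0$ forces the first hazard that differs from $q_1$, if any, to be smaller. In both cases, unimodality gives $q_\infty\le q_j\le1/\ell$ for all $j>\tau^*$. Hence

$$\rho=q_\infty m_{\tau^*}+\sum_{j\ge\tau^*}q_\infty S_j\le F_{\tau^*}+\sum_{j\ge\tau^*}p_{j+1}=1 .$$

So $\rho>1$ implies $\tau^*=\infty$. Part 2 is immediate when $\tau^*<\infty$, and it remains to treat $\tau^*=\infty$.

From (3), (8) and (9),

$$\frac{U(a,\tau+1)-U(a,\tau)}{S_\tau}=a(\ell q_{\tau+1}-1)+\beta-\tau+\xi,\tag{20}$$

where $\xi=q_{\tau+1}w(\tau+1)+(1-q_{\tau+1})w(a+\tau+1)-w(a+\tau)$ satisfies $|\xi|\le w(1)$. Comparing an optimal $\tau\ge2$ with its two neighbors gives

$$a(\ell q_{\tau+1}-1)+\beta-w(1)\le\tau\le a(\ell q_\tau-1)+\beta+w(1)+1 .$$

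By Theorem 1, $\tau(a)$ is finite and tends to infinity. Therefore $\tau(a)/a\to\ell q_\infty-1=\rho-1$, and $a_{k+1}/a_k\to\rho$. If $\rho>1$, then $\tau_k\sim(\rho-1)a_k$, so $\tau_{k+1}/\tau_k\to\rho$. ∎

**Corollary 2.** *Suppose that $Y$ is unbounded and that its hazard rate is nondecreasing and not constant. Then the optimal back-off is exponential. No stationary policy with finitely many distinct timeouts achieves $\lambda^*$. This includes never-preempt, fixed-timeout and double-threshold policies.*

**Proof:** We have $\mathbb E[Y]\le1/q_1$ and $1=\sum_jS_jq_{j+1}<q_\infty\mathbb E[Y]$, so $\rho>1$. By Lemma 1, a stationary policy that achieves $\lambda^*$ follows an optimal timeout sequence from any recurrent empty state. That sequence is finite-valued and unbounded. ∎

## IV. Tightness of the Structure

In this section, we show that Theorem 2 cannot be strengthened in three natural directions. We use service times that are almost deterministic. After an unusually fast delivery, it then pays to postpone the next full transmission, as in [2]. The waiting time is filled with short attempts, and the next lemma shows how they are chosen.

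Fix $N\ge2$, $L=2N$, and weights $\omega_1>0$ and $\omega_2,\dots,\omega_{L-1}\ge0$. Let $p_y=\varepsilon\omega_y$ for $y<L$, and put the remaining mass on $L$. Let $\phi(t)=(3N-t)^2/2$.

A *composition* of $k$ is a sequence of positive integers with sum $k$. For $a<N$ and a composition $(\tau_1,\dots,\tau_r)$ of $N-a$, set $a_i=a+\tau_1+\cdots+\tau_{i-1}$ and

$$J(\tau_1,\dots,\tau_r)=\sum_{i=1}^r\sum_{y=1}^{\tau_i}\omega_y\big[\phi(y)-\phi(a_i+y)\big].\tag{21}$$

**Lemma 3.** *For all sufficiently small $\varepsilon>0$, every optimal timeout sequence from an age $a<N$ consists of a composition of $N-a$ that maximizes $J$, followed by $L,L,\dots$. If $\omega_a>0$, every optimal policy visits $(a,\infty)$ infinitely often.*

**Proof:** All estimates are for $\varepsilon\to0$, with $N$ and $\omega$ fixed. For $\tau<L$ we have $\ell_\tau\to\infty$. Hence $\tau^*=L$, $\ell=L+O(\varepsilon)$, and $d_\tau=\tau+O(\varepsilon)$ for $\tau<L$.

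By Theorem 1, $\beta$ and $A$ are bounded. So is $w$, because $w(a)\le\ell^2+w(a+1)$ and $w$ vanishes beyond $A$. The equation $b_L=0$ now gives $\beta=N-\frac12+O(\varepsilon)$. For $\tau<L$, we get $b_\tau/d_\tau=\beta-\frac{\tau-1}2+O(\varepsilon)$, so $A=N-\frac12+O(\varepsilon)$.

Thus, for $a\ge N$, we have $w(a)=0$ and $L$ is the only optimal timeout. For $a<N$, the timeout $L$ is not optimal. For $a<N$ and $N-a\le\tau\le L-2$, the right side of (20) equals $\beta-a-\tau+O(\varepsilon)<0$. So every optimal timeout at $a<N$ is at most $N-a$.

For $a\le N$, let $B(a)=\sum_{t=a}^{N-1}(\beta-t)=(N-a)^2/2+O(\varepsilon)$, and let $z=w-B$. Since

$$\sum_{j<\tau}S_j(\beta-a-j)=B(a)-\mathbb E\big[B(a+\min(Y,\tau))\big],$$

equation (9) becomes

$$z(a)=\max_{\tau\le N-a}\Big\{\sum_{y=1}^\tau p_y\big[\ell a+w(y)-B(a+y)\big]+S_\tau z(a+\tau)\Big\},\qquad z(N)=0 .$$

Hence $z=O(\varepsilon)$, and the term in square brackets equals

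$$2Na+\frac{(N-y)^2}2-\frac{(N-a-y)^2}2+O(\varepsilon)=\phi(y)-\phi(a+y)+O(\varepsilon).$$

A composition therefore has value $\varepsilon J+O(\varepsilon^2)$ in this recursion. There are finitely many compositions, so the first claim follows.

From any state, an optimal policy has positive probability of starting a packet at an age of at least $N$. That packet has timeout $L$, and it leads to $(a,\infty)$ with probability $p_a$. If $\omega_a>0$, every recurrent class thus contains $(a,\infty)$, and Lemma 1 gives the second claim. ∎

Next, we choose increasing weights for which $J$ reduces to a simple function with a free term.

**Lemma 4.** *Let $R:\{1,\dots,n\}\to\mathbb R$ be arbitrary. There are $N>n$ and a distribution with $0<p_1<p_2<\cdots<p_L$, where $L=2N$, with the following property. For each $1\le k\le n$, every optimal timeout sequence from age $N-k$ consists of a composition of $k$ that maximizes*

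$$K(\tau_1,\dots,\tau_r)=\sum_iR(\tau_i)-\sum_{i<j}\tau_i^2\tau_j,\tag{22}$$

*followed by $L,L,\dots$. Every optimal policy visits each state $(N-k,\infty)$ infinitely often.*

**Proof:** Define $\gamma_1,\dots,\gamma_n$ by $\sum_{y\le\tau}\gamma_y=\frac65\big[R(\tau)+\frac{\tau^3-\tau}3-\frac{\tau^2}2\big]$. For $y\le n$, set

$$\omega_y=\frac{5N^2/2+\gamma_y}{\phi(y)-\phi(N)}=1+\frac{6y}{5N}+O(N^{-2}),$$

where the estimates are now for $N\to\infty$. For large $N$, these weights are positive and strictly increasing. Extend them to any strictly increasing sequence $\omega_1,\dots,\omega_{L-1}$.

For $N-n\le t\le N$, we have $\phi(t)-\phi(N)=2N(N-t)+O(1)$. Hence, for $y\le n$,

$$\omega_y[\phi(y)-\phi(t)]=\frac{5N^2}2-[\phi(t)-\phi(N)]+\gamma_y-\frac{12}5\,y(N-t)+O(1/N).$$

In (21), the index $t=a_i+y$ takes each value $N-k+1,\dots,N$ exactly once. So the first two terms have the same sum for all compositions of $k$. Since $N-a_i-y=\tau_i-y+\sum_{j>i}\tau_j$,

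$$2\sum_i\sum_{y=1}^{\tau_i}y(N-a_i-y)=\sum_i\Big[\frac{\tau_i^3-\tau_i}3-\frac{\tau_i^2}2\Big]+\sum_{i<j}\tau_i^2\tau_j+\frac{k^2}2 .$$

Thus $J=C_{N,k}+\frac65K+O(1/N)$, where $C_{N,k}$ does not depend on the composition. Fix $N$ so large that, for all $k\le n$, every maximizer of $J$ maximizes $K$. Then take $\varepsilon$ small and apply Lemma 3. ∎

A strictly increasing probability mass function has a strictly increasing hazard rate. In the next theorem, we show that Theorem 2 is the only constraint on how an optimal sequence can begin, even within this class.

**Theorem 4.** *A finite sequence of positive integers begins an optimal timeout sequence, from some age and for some distribution with a unimodal hazard rate, if and only if it is nondecreasing. For each such sequence, the hazard rate can be taken strictly increasing, and the optimal sequence from that age unique.*

**Proof:** Necessity is Theorem 2. For sufficiency, let $\hat\tau$ be nondecreasing with sum $n$. For a composition of $n$, put $T_u=\sum_i\tau_i\mathbf 1\{\tau_i\ge u\}$ for $1\le u\le n$. Let $\hat T_u$ be these numbers for $\hat\tau$. We have

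$$\sum_{i<j}\tau_i^2\tau_j\ge\sum_{i<j}\tau_i\tau_j\min(\tau_i,\tau_j)=\frac12\sum_uT_u^2-\frac12\sum_i\tau_i^3,$$

with equality exactly when the composition is nondecreasing. Choose $R(\tau)=\tau\sum_{u\le\tau}\hat T_u-\tau^3/2$. Then

$$K\le\sum_uT_u\hat T_u-\frac12\sum_uT_u^2=\frac12\sum_u\hat T_u^2-\frac12\sum_u(T_u-\hat T_u)^2 .$$

The numbers $T_u$ determine the parts up to order. So $\hat\tau$ is the unique maximizer of $K$, and Lemma 4 applies with $k=n$. ∎

Theorem 2 compares the ages met along one run of preemptions. One might expect the same monotonicity across all ages, so that continuing at $(v_1,v_2)$ implies continuing at $(v_1+1,v_2)$. For the truncated problem, [6, Thm. 8] obtains this from an increasing hazard rate together with a condition on the value iterates. In the next theorem, we show that for problem (1), an increasing hazard rate alone permits any pattern.

**Theorem 5.** *For every word of length $r$ over $\{\text{preempt},\text{continue}\}$, there are a distribution with a strictly increasing hazard rate and an age $v$ such that every optimal policy follows this word in the states $(v+1,1),\dots,(v+r,1)$. Every optimal policy visits each of these states infinitely often.*

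**Proof:** Let $n=2r$ and $\mathcal C\subseteq\{r+1,\dots,2r\}$. Put $R_0(1)=0$, $R_0(\tau)=\tau$ for $\tau\in\mathcal C$, and $R_0(\tau)=-1$ otherwise. Apply Lemma 4 with $R=\Lambda R_0$. Take $\Lambda$ so large that, for all $k\le n$, every maximizer of $K$ maximizes $\sum_iR_0(\tau_i)$.

Let $r<k\le2r$. A composition of $k$ has at most one part in $\mathcal C$. So a maximizer consists of the largest element of $\mathcal C$ that is at most $k$, if there is one, together with parts equal to 1.

If $k\in\mathcal C$, the optimal timeout at age $N-k$ is $k\ge2$, and the policy continues at $(N-k+1,1)$. If $k\notin\mathcal C$, the composition contains a 1. By Theorem 2 it starts with a 1, and the policy preempts at $(N-k+1,1)$. Choose $\mathcal C$ according to the word, and take $v=N-2r$. These states recur because the states $(N-k,\infty)$ do. ∎

Finally, we show that Theorem 2 does not extend to all distributions.

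**Theorem 6.** *There is a distribution whose hazard rate has two peaks and for which, from an age visited infinitely often, every optimal policy uses timeout 3 followed by timeout 2.*

**Proof:** In Lemma 3, take $(\omega_1,\dots,\omega_5)=(1,5,2,0,0)$, $\omega_y=1$ for $6\le y<L$, and $a=N-5$ with $N$ large. The hazard rate peaks at $2$ and at $L$. For compositions of 5,

$$J=\frac{5N^2}2\sum_i\Omega(\tau_i)+O(N),\qquad(\Omega(1),\dots,\Omega(5))=(1,6,8,8,8).$$

The sum equals 14 for $(2,3)$ and $(3,2)$, and is at most 13 otherwise. Moreover,

$$J(3,2)-J(2,3)=-\phi(N-2)+4\phi(N-1)-3\phi(N)=4N>0 .$$

So $(3,2)$ is the unique maximizer. ∎

## V. Numerical Results

We first give a small example in which back-off holds but the threshold structure fails. Take the service distribution $[0.01,\,0.03,\,0.03,\,0.03,\,0.03,\,0.87]$. Its hazard rate is strictly increasing, $\tau^*=6$, and $\ell=5.65$.

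Set $w(a)=0$ for $a\ge3$, and solve the linear equations $b_6=0$, $w(1)=c_2(1)$ and $w(2)=c_1(2)$. This gives $\beta\approx2.4094$, $w(1)\approx2.078$ and $w(2)\approx0.543$. The resulting values of $U(a,\tau)$ are as follows.

| | $\tau=1$ | $\tau=2$ | $\tau=3$ | $\tau=4$ | $\tau=5$ | $\tau=6$ |
|---|---|---|---|---|---|---|
| $a=1$ | 2.024 | **2.078** | 1.680 | 0.370 | −1.792 | 0 |
| $a=2$ | **0.543** | 0.314 | −0.874 | −2.945 | −5.837 | 0 |
| $a=3$ | −0.400 | −1.450 | −3.429 | −6.260 | −9.883 | **0** |

For $a>3$, the first five entries decrease further. Hence (9) holds at every age, and we obtain a solution of (6) that is bounded below and grows linearly. The verification argument of Lemma 1 applies to any such solution, so $\lambda^*\approx8.0594$.

The optimal timeouts are $(2,6)$ from age 1 and $(1,6)$ from age 2. Both sequences increase, as Theorem 2 requires. Yet the policy continues at $(2,1)$, preempts at $(3,1)$, and continues again at $(4,1)$.

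Next, we illustrate Theorem 3. Consider $p_y=yp^2(1-p)^{y-1}$ with $0<p<1$, a discrete analogue of the Erlang-2 distribution. Its hazard rate $q_j=jp^2/(1+(j-1)p)$ increases to $p$, and $\mathbb E[Y]=(2-p)/p$. The ratio of consecutive optimal timeouts therefore tends to $2-p$. For small $p$, the optimal policy nearly doubles its timeout at each step of a long run of preemptions.
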